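# Convergence of nonsmooth descent methods for finitely many objectives via a vector Kurdyka–Łojasiewicz inequality on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Kurdyka–Łojasiewicz inequality for finite families of locally Lipschitz functions that are locally definable in a common o-minimal structure. We use it to extend Hosseini's convergence theorem for subgradient-oriented descent on complete Riemannian manifolds from one objective to finitely many. For such objectives with strict standard models, every bounded sequence of iterates has finite length and converges to a single Pareto critical point. No convexity is required. A variant of Goldstein type has the same property without strictness. A polynomial example shows that convergence can fail for infinitely many objectives.

*Key words and phrases.* Riemannian manifolds, Clarke subdifferential, Kurdyka–Łojasiewicz inequality, o-minimal structures, Pareto critical points.

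*AMS Subject Classifications:* 49J52, 65K05, 90C29, 03C64.

## 1. Introduction

We study when a descent method on a Riemannian manifold converges to one point. The method decreases locally Lipschitz functions $f_1,\dots,f_m$ simultaneously, and $m=1$ is ordinary minimization. Sufficient decrease gives information about accumulation points, but does not prevent the iterates from moving along a continuum of them.

For one smooth objective, the standard remedy is the Kurdyka–Łojasiewicz (KL) inequality. Absil, Mahony and Andrews [1] used it to prove convergence of descent methods for analytic functions. Kurdyka [17] proved the inequality for differentiable functions definable in an o-minimal structure. Bolte, Daniilidis, Lewis and Shiota [5] extended it to Clarke subgradients.

For one nonsmooth objective, Noll [19] analyzed subgradient-oriented descent under the assumption that the standard model is strict. Hosseini [14, Theorem 4.5] carried this analysis to complete Riemannian manifolds. If the initial level set is bounded and the standard model is strict, at least one accumulation point is critical. If the KL inequality also holds, the whole sequence converges. Later results cover nonmonotone descent for upper-$C^2$ KL functions on submanifolds [15] and bundle methods for weakly convex KL functions [23]. Bounded subgradient sequences with decreasing steps of order $1/k$ are treated in [18], for polynomially bounded structures. All of these concern a single objective.

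For several smooth objectives, Fliege and Svaiter [9] showed that accumulation points of steepest descent are Pareto critical. Convergence of the whole sequence is known under convexity or quasiconvexity [4, 12, 21]. Linear rates are known when an inequality of Łojasiewicz type is assumed [20, 21]. We know of no earlier convergence theorem for arbitrary definable objectives, or even for two arbitrary polynomials.

The difficulty is that the decrease per unit length is governed by
$$\nu(x)=\operatorname{dist}\Big(0,\ \operatorname{conv}\bigcup_{i=1}^m\partial f_i(x)\Big).$$
Applying the scalar KL inequality to an average, maximum or minimum of the objectives controls only part of this convex hull. It gives no lower bound on $\nu$. Moreover, Pareto critical values usually form a continuum.

We prove that, for finitely many locally Lipschitz and locally definable objectives, every point $\bar x$ admits a desingularizing function $\kappa$ with
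$$\kappa'\Big(\min_i\big(f_i(x)-f_i(\bar x)\big)\Big)\,\nu(x)\ge1$$
at all nearby $x$ where the minimum is positive (Theorem 3.5). The proof starts from Kurdyka's idea of following points of least slope. A curve of such points need not increase all objectives. The new step is to take a two-parameter family of these points and find in it a curve that does.

This leads to our main result, Theorem 4.4. For such objectives with strict standard models, bounded sequences of the subgradient-oriented method converge to a Pareto critical point. The case $m=1$ of that theorem contains [14, Theorem 4.5], with two refinements: under strictness every accumulation point is critical, and the KL inequality may fail on a totally disconnected set. The main advance is the case $m\ge2$. Theorem 4.6 removes strictness for locally definable objectives by changing the descent step. Example 4.7 shows that finiteness of the family cannot be dropped.

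## 2. Preliminaries

Let $M$ be a connected complete Riemannian manifold of dimension $n$, with distance $\operatorname{dist}$. We fix locally Lipschitz functions $f_1,\dots,f_m:M\to\mathbb R$ and write $F=(f_1,\dots,f_m)$. A sequence has *finite length* if $\sum_j\operatorname{dist}(x_j,x_{j+1})<\infty$.

**Definition 2.1** (Retraction, [2])**.** A retraction is a smooth map $R:TM\to M$ whose restrictions $R_x:T_xM\to M$ satisfy $R_x(0)=x$ and $\mathrm dR_x(0)=\mathrm{id}$.

We fix a retraction. By smoothness, $\operatorname{dist}(x,R_x(d))\le C\|d\|$ when $x$ ranges over a compact set and $\|d\|$ is bounded.

The Clarke subdifferential of a locally Lipschitz function $f$ is $\partial f(x)=\partial(f\circ R_x)(0)\subset T_xM$. Its support function is the Clarke directional derivative $f^\circ(x;\cdot)$. We use the Euclidean calculus of [6]. In particular, subdifferentials are nonempty, compact, convex, locally bounded and upper semicontinuous.

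For $\delta\ge0$ put
$$D_\delta(x)=\operatorname{conv}\bigcup_{i=1}^m\ \bigcup_{\|v\|\le\delta}\partial(f_i\circ R_x)(v),\qquad \nu_\delta(x)=\min_{g\in D_\delta(x)}\|g\|.$$
The sets $D_\delta(x)$ are compact and increase with $\delta$. We write $D=D_0$ and $\nu=\nu_0$. A point $x$ is *Pareto critical* if $\nu(x)=0$. For $m=1$ this means $0\in\partial f_1(x)$.

**Lemma 2.2.** *Let $\Phi$ be a smooth chart around $\bar x$. Define $\hat\nu_\delta$ for the functions $\hat f_i=f_i\circ\Phi^{-1}$, using the Euclidean metric and the retraction $(\xi,v)\mapsto\xi+v$.*

*(a) There is $A\ge1$ such that, for $x$ near $\bar x$ and $0\le\delta\le1/A$,*
$$\nu_\delta(x)\ge A^{-1}\hat\nu_{A\delta}(\Phi(x))-A\delta .$$

*(b) If $x_j\to\bar x$, $\delta_j\to0$ and $\nu_{\delta_j}(x_j)\to0$, then $\bar x$ is Pareto critical.*

*Proof.* For $x$ near $\bar x$ and small $v$, the map $\Psi_x=\Phi\circ R_x$ is a local diffeomorphism at $v$. The chain rule gives
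$$\partial(f_i\circ R_x)(v)=\mathrm d\Psi_x(v)^*\,\partial\hat f_i(\Psi_x(v)).$$
Uniformly in $x$, we have $\Psi_x(v)=\Phi(x)+O(\|v\|)$ and $\mathrm d\Psi_x(v)=\mathrm d\Phi(x)+O(\|v\|)$. So, for large $A$, every element of $D_\delta(x)$ is within $A\delta$ of $\mathrm d\Phi(x)^*\hat D_{A\delta}(\Phi(x))$. We may also assume $\|\mathrm d\Phi(x)^*\xi\|\ge\|\xi\|/A$ for all $\xi$. This proves (a).

In (b), part (a) gives $\hat\nu_{A\delta_j}(\Phi(x_j))\to0$. By upper semicontinuity and convexity, the sets $\hat D_{A\delta_j}(\Phi(x_j))$ eventually lie in any given neighborhood of $\hat D(\Phi(\bar x))$. Hence this last set contains $0$, and so does $D(\bar x)=\mathrm d\Phi(\bar x)^*\hat D(\Phi(\bar x))$. $\square$

## 3. A vector Kurdyka–Łojasiewicz inequality on Riemannian manifolds

We now formulate the inequality and prove it for definable objectives. A *desingularizing function* is a continuous concave function $\kappa:[0,\eta]\to[0,\infty)$ with $\kappa(0)=0$ that has a continuous positive derivative on $(0,\eta)$. Given a reference point $\bar x$, put
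$$\rho(x)=\min_i\big(f_i(x)-f_i(\bar x)\big).$$

**Definition 3.1** (The vector KL inequality)**.** The map $F$ satisfies the vector KL inequality at $\bar x$ if there are a neighborhood $U$ of $\bar x$ and a desingularizing function $\kappa$ on some $[0,\eta]$ such that
$$\kappa'(\rho(x))\,\nu(x)\ge1\qquad\text{whenever }x\in U,\ 0<\rho(x)<\eta.$$
The inequality has *exponent* $\beta\in[\frac12,1)$ if one can take $\kappa(r)=Cr^{1-\beta}$.

For $m=1$ this is the KL inequality of [14].

**Lemma 3.2.** *The vector KL inequality holds at every point that is not Pareto critical.*

*Proof.* By Lemma 2.2(b), we have $\nu\ge a>0$ near such a point. Take $\kappa(r)=r/a$. $\square$

An *o-minimal structure* on the real field is a family of subsets of the spaces $\mathbb R^k$, called *definable* sets. It contains the semialgebraic sets and is closed under Boolean operations, products and coordinate projections. Its members in $\mathbb R$ are the finite unions of points and intervals. A map is definable if its graph is. The structure is *polynomially bounded* if every definable function of one variable grows at most polynomially at infinity.

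**Definition 3.3** (Tame objectives)**.** The map $F$ is *tame* if every point has a smooth chart $\Phi$ in which the functions $f_i\circ\Phi^{-1}$ are definable in a common o-minimal structure.

The metric and the retraction need not be definable. We use the following standard facts; see [7, 8] for the first three.

- **(O1)** A definable function on $(0,\varepsilon)$ is $C^1$ near $0$, and is constant or strictly monotone there. Its derivative is definable.
- **(O2)** A definable family of nonempty sets has a definable selection.
- **(O3)** Given finitely many definable subsets of $\mathbb R^2$ and definable functions on them, there is a cell decomposition compatible with the sets such that the functions are $C^1$ on the cells in their domains. The open cells are bands between continuous graphs, possibly infinite, over open intervals.
- **(O4)** If $h$ is Lipschitz and definable on an open ball, then $\partial h$ has a definable graph. The ball has a finite partition into definable $C^1$ manifolds on each of which $h$ is $C^1$. Every $g\in\partial h(z)$ projects orthogonally to the gradient at $z$ of the restriction of $h$ to the manifold containing $z$. This is the projection formula of [5].

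A definable curve $z(r)$ lies in a single one of these manifolds for small $r>0$. So, for such $r$,
$$(h\circ z)'(r)=\langle g,z'(r)\rangle\qquad\text{for all }g\in\partial h(z(r)).\tag{3.1}$$
If $u$ is a definable vector function with $\|u(r)\|\le Cr$, then
$$\|u'(r)\|\le C+o(1)\qquad(r\downarrow0).\tag{3.2}$$
Indeed, each component of $u'$ has a limit in $[-\infty,\infty]$ by (O1). By l'Hôpital's rule, the corresponding component of $u(r)/r$ has the same limit.

**Lemma 3.4.** *Let $f_1,\dots,f_m$ be definable and $K$-Lipschitz on the Euclidean ball $B(0,2)$, where $K\ge1$, and put $c=1/(4K)$. Let $\gamma$ be a definable curve in the closed unit ball such that $(f_i\circ\gamma)'(r)\ge1$ for all $i$ and all small $r>0$. Then, for small $r>0$,*
$$\nu_{cr}(\gamma(r))\,\|\gamma'(r)\|\ge\tfrac13 .$$

*Proof.* Let $g(r)$ be the shortest element of $D_{cr}(\gamma(r))$. By Carathéodory's theorem and (O2), it is a convex combination of definable vectors
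$$g_k(r)\in\partial f_{i_k}(z_k(r)),\qquad k=0,\dots,n,$$
where the $z_k$ are definable and $\|z_k(r)-\gamma(r)\|\le cr$. The indices $i_k$ are constant for small $r$.

Fix $k$ and put $h=f_{i_k}$. By (3.1),
$$\langle g_k,\gamma'\rangle=(h\circ\gamma)'+(h\circ z_k-h\circ\gamma)'-\langle g_k,(z_k-\gamma)'\rangle .$$
We have $|h\circ z_k-h\circ\gamma|\le Kcr$ and $\|g_k\|\le K$. By (3.2), the right side is at least $1-2Kc-o(1)=\frac12-o(1)$. Taking the convex combination gives $\langle g(r),\gamma'(r)\rangle\ge\frac13$ for small $r$. $\square$

**Theorem 3.5.** *Let $F:M\to\mathbb R^m$ be locally Lipschitz and tame, and let $\bar x\in M$. There are a neighborhood $U$ of $\bar x$, a constant $c>0$ and a desingularizing function $\kappa$ on some $[0,\eta]$ such that*
$$\kappa'(\rho(x))\,\nu_\delta(x)\ge1\qquad\text{whenever }x\in U,\quad 0<\rho(x)<\eta,\quad 0\le\delta\le c\rho(x).\tag{3.3}$$
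*In particular, $F$ satisfies the vector KL inequality at $\bar x$. If the structure is polynomially bounded, the inequality has an exponent $\beta\in[\frac12,1)$.*

*Proof.* We first treat the Euclidean setting of Lemma 3.4, with $\bar x=0$, $F(0)=0$ and $c=1/(4K)$. It suffices to consider $\delta=c\rho(x)$.

*Step 1: a two-parameter family of points of least slope.* For $s,r\in(0,1)$ define the compact set
$$E(s,r)=\{x:\ \|x\|\le1,\ \ \min_if_i(x)=r,\ \ \max_if_i(x)\le s\}.$$
Suppose that, for some $s$, this set is empty for all small $r$. Then (3.3) is vacuous for $U=\{\|x\|<1,\ \max_if_i<s\}$ and small $\eta$. By o-minimality we may therefore assume that, for every $s$, it is nonempty for all small $r$.

Let $\Omega=\{(s,r):E(s,r)\ne\emptyset\}$. For fixed $r$, the bounded set-valued map $D_{cr}$ has a closed graph, so $\nu_{cr}$ is lower semicontinuous. By (O2), there is a definable map
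$$p(s,r)\in\operatorname*{argmin}_{x\in E(s,r)}\nu_{cr}(x),\qquad (s,r)\in\Omega .$$
Put
$$y_i(s,r)=f_i(p(s,r))\in[r,s],\qquad \bar y_i(s)=\lim_{r\downarrow0}y_i(s,r)\in[0,s].$$
The limits exist by (O1) and are definable in $s$. Since $0\le\bar y_i(s)\le s$, there is $s_*>0$ such that each $\bar y_i$ is either identically zero on $(0,s_*)$, or continuous and strictly increasing there. Let $I$ be the set of indices of the second kind.

*Step 2: uniform convergence on an interval.* Apply (O3) to $\Omega$, the line $r=0$ and the functions $y_i$. Refine the decomposition so that each $\partial y_i/\partial r$ has constant sign on each open cell in $\Omega$.

Over some open subinterval of $(0,s_*)$, consider the band immediately above $r=0$. It meets $\Omega$, so it lies in $\Omega$. It contains a rectangle $J\times(0,r_0]$, where $J=[s_0,s_1]$ and $0<s_0<s_1<s_*$. On this rectangle each $y_i$ is continuous, and monotone in $r$ in a fixed direction. The limits $\bar y_i$ are continuous on $J$. By Dini's theorem,
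$$\omega(r):=\max_i\max_{s\in J}|y_i(s,r)-\bar y_i(s)|\longrightarrow0\qquad(r\downarrow0).$$
The function $\omega$ is definable.

*Step 3: a curve along which all objectives increase.* Let $s(r)$ be the least $s\in J$ such that
$$\bar y_i(s)\ge\bar y_i(s_0)+\omega(r)+r\qquad\text{for all }i\in I.$$
The functions $\bar y_i$, $i\in I$, are continuous and strictly increasing. Hence $s(r)$ exists for small $r$, is definable, and tends to $s_0$. Set
$$\gamma(r)=p(s(r),r),\qquad u_i(r)=f_i(\gamma(r))-\bar y_i(s_0)-r .$$

For $i\in I$ we have $f_i(\gamma(r))\ge\bar y_i(s(r))-\omega(r)$, so $u_i\ge0$. For $i\notin I$ we have $\bar y_i(s_0)=0$ and $f_i(\gamma(r))\ge r$, so again $u_i\ge0$. In both cases $u_i(r)\to0$ by Step 2.

By (O1), a nonnegative definable function with limit $0$ at $0$ is nondecreasing near $0$. Thus $(f_i\circ\gamma)'\ge1$ near $0$ for every $i$, and Lemma 3.4 applies to $\gamma$.

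Let $U=\{x:\|x\|<1,\ \max_if_i(x)<s_0\}$, which is a neighborhood of $0$. Suppose that $x\in U$ and that $r=\rho(x)>0$ is small. Since $s(r)\ge s_0$, we have $x\in E(s(r),r)$. The minimizing property of $p$ gives
$$\nu_{cr}(x)\ge\nu_{cr}(\gamma(r))\ge\frac1{3\|\gamma'(r)\|}.\tag{3.4}$$

*Step 4: the desingularizing function.* The coordinates $\gamma_k$ are bounded, and they are monotone and $C^1$ near $0$. So
$$\ell(r)=\sum_{k=1}^n|\gamma_k(r)-\gamma_k(0+)|$$
is definable, tends to $0$, and is $C^1$ near $0$ with $\ell'\ge\|\gamma'\|>0$. By (O1), $\ell'$ is monotone near $0$. If it is nonincreasing, take $\kappa=3\ell$. Otherwise it is bounded near $0$, and we take a linear $\kappa$ with $\kappa'\ge3\ell'$. In both cases (3.4) gives (3.3) for small $\eta$.

If the structure is polynomially bounded, the definable inverse of $\kappa$ is bounded below by a power near $0$. Hence $\kappa(r)\le r^{1-\beta}$ near $0$ for some $\beta\in[\frac12,1)$. Concavity gives $\kappa'(r)\le\kappa(r)/r\le r^{-\beta}$. So $\kappa$ may be replaced by $r^{1-\beta}/(1-\beta)$.

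*Step 5: passage to $M$.* Take a chart as in Definition 3.3. After translating, restricting and rescaling it, and subtracting $F(\bar x)$, we are in the Euclidean setting. Let $c,\kappa$ be as above and let $A$ be as in Lemma 2.2. For $x$ near $\bar x$, small $r=\rho(x)>0$ and $\delta\le cr/A$,
$$\nu_\delta(x)\ge\frac1{A\kappa'(r)}-cr\ge\frac1{2A\kappa'(r)} .$$
The last inequality holds because $r\kappa'(r)\le\kappa(r)\to0$. This is (3.3) with $c/A$ and $2A\kappa$. $\square$

**Corollary 3.6.** *Let $M$ be analytic, and let $f_1,\dots,f_m$ be locally Lipschitz $\mathcal C$-functions for one analytic-geometric category $\mathcal C$ in the sense of [8]. Then $F$ is tame and satisfies the vector KL inequality everywhere. If the $f_i$ are subanalytic, the inequality has an exponent at every point.*

*Proof.* In an analytic chart, the graphs of the $f_i$ over a small ball are bounded $\mathcal C$-sets. By [8], they are definable in the o-minimal structure associated with $\mathcal C$. For subanalytic sets this structure is $\mathbb R_{\rm an}$, which is polynomially bounded. $\square$

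The case $m=1$ of the inequality in this corollary is [14, Theorem 3.5].

**Remark 3.7.** The minimum in $\rho$ cannot be replaced by the maximum or the sum, even at points where all the differences are positive. For $F(x)=(x_1^2,x_2^2)$ and $\bar x=0$, we have $\nu(x)\le2|x_1|$, which tends to $0$ with $x_1$ while $x_2$ stays fixed.

The vector inequality also does not follow from the scalar inequalities for the components. Let $h:\mathbb R\to\mathbb R$ be smooth and put $f_\pm(x,z)=h(x)\pm z$. These functions have no critical points, so each satisfies the KL inequality. For the pair, $\nu(x,z)=|h'(x)|$. Taking $h(x)=e^{-1/x^2}\sin^2(1/x)$, with $h(0)=0$, violates Definition 3.1 at the origin.

## 4. Nonsmooth descent methods for several objectives on Riemannian manifolds

We first show that the classical length argument, as in [1], works with the function $\rho$.

**Proposition 4.1.** *Let $\bar x$ be an accumulation point of a sequence $x_j$ along which every $f_i$ strictly decreases. Put $\rho_j=\min_i(f_i(x_j)-f_i(\bar x))$. Suppose that $a>0$ and $\sigma_j>0$ satisfy*
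$$f_i(x_j)-f_i(x_{j+1})\ge a\,\sigma_j\operatorname{dist}(x_j,x_{j+1})\qquad\text{for all }i,j.\tag{4.1}$$
*Suppose also that there are a neighborhood $U$ of $\bar x$ and a desingularizing function $\kappa$ on $[0,\eta]$ such that $\kappa'(\rho_j)\sigma_j\ge1$ whenever $x_j\in U$ and $\rho_j<\eta$. Then the sequence has finite length, converges to $\bar x$, and satisfies $\operatorname{dist}(x_j,\bar x)\le\kappa(\rho_j)/a$ for large $j$.*

*Proof.* Each $f_i(x_j)$ decreases strictly to $f_i(\bar x)$, so $\rho_j>0$ and $\rho_j\downarrow0$. Choosing an index that attains the minimum in $\rho_j$ gives
$$\rho_j-\rho_{j+1}\ge\min_i\big(f_i(x_j)-f_i(x_{j+1})\big).\tag{4.2}$$
If $x_j\in U$ and $\rho_j<\eta$, concavity and (4.1) yield
$$\kappa(\rho_j)-\kappa(\rho_{j+1})\ge\kappa'(\rho_j)(\rho_j-\rho_{j+1})\ge a\operatorname{dist}(x_j,x_{j+1}).$$

Choose $\varepsilon$ with $B(\bar x,2\varepsilon)\subset U$. Then choose $j_0$ with $\operatorname{dist}(x_{j_0},\bar x)<\varepsilon$, $\rho_{j_0}<\eta$ and $\kappa(\rho_{j_0})<a\varepsilon$. Summing the last inequality shows inductively that $x_j\in B(\bar x,2\varepsilon)$ for all $j\ge j_0$. Summing it from any $j\ge j_0$ to infinity proves the assertions. $\square$

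**Definition 4.2** (Strict and strong standard models)**.** The standard model of $f$ is $f(x)+f^\circ(x;d)$. It is *strict* at $\bar x$ if for every $\varepsilon>0$ there is $\delta>0$ such that
$$f(R_x(d))\le f(x)+f^\circ(x;d)+\varepsilon\|d\|\qquad\text{for }\operatorname{dist}(x,\bar x)\le\delta,\ \|d\|\le\delta .$$
It is *strong* at $\bar x$ if, for some $B,\delta>0$, this holds with $B\|d\|^2$ in place of $\varepsilon\|d\|$.

These agree with the notions of [14], which are stated with the exponential map. Indeed, $f$ is locally Lipschitz and $\operatorname{dist}(R_x(d),\exp_x d)=O(\|d\|^2)$ locally uniformly.

Fix $0<c_1<c_2<1$, $0<\theta<\Theta<1$ and $0<\lambda\le\Lambda$. A *metric operator* at $x$ is a symmetric map $P:T_xM\to T_xM$ with eigenvalues in $[\lambda,\Lambda]$. Write $|g|_P^2=\langle g,P^{-1}g\rangle$.

The following procedure is the descent step of [14, 19], with $D(x)$ in place of $\partial f(x)$ and with the acceptance test imposed on every objective.

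> **Algorithm 1** (Common descent step)**.**
>
> *Input:* a point $x$ with $\nu(x)>0$, a metric operator $P$, and $t>0$.
>
> 1. Choose a nonempty finite set $\mathcal G\subset D(x)$.
> 2. Let $g$ minimize $|\cdot|_P$ on $\operatorname{conv}\mathcal G$. Put $d=-tP^{-1}g$ and $\Delta=-\langle g,d\rangle$.
> 3. If $f_i(x)-f_i(R_x(d))\ge c_1\Delta$ for all $i$, return $R_x(d)$ and $t$.
> 4. Choose $g'\in D(x)$ with $\langle g',d\rangle=\max_if_i^\circ(x;d)$. Replace $\mathcal G$ by a finite subset of $D(x)$ containing $g$ and $g'$.
> 5. If $\langle g',d\rangle\le-c_2\Delta$, replace $t$ by a number in $[\theta t,\Theta t]$. In either case go to Step 2.

By duality, $d$ minimizes $\max_{\xi\in\mathcal G}\langle\xi,d\rangle+\frac1{2t}\langle Pd,d\rangle$, which is the form used in [14]. Since $\Delta=t|g|_P^2=\langle Pd,d\rangle/t$, every trial satisfies
$$\Delta\ge\frac t\Lambda\|g\|^2,\qquad \Delta\ge\frac\lambda t\|d\|^2,\qquad \Delta\ge\sqrt{\lambda/\Lambda}\,\|g\|\|d\|,\qquad\|d\|\le\frac t\lambda\|g\| .\tag{4.3}$$
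If a trial leads to a reduction of $t$, then any index $i$ that fails the test in Step 3 satisfies
$$f_i(R_x(d))-f_i(x)-f_i^\circ(x;d)>(c_2-c_1)\Delta .\tag{4.4}$$

**Theorem 4.3.** *If $\nu(x)>0$, Algorithm 1 stops after finitely many trials.*

*Proof.* Suppose that it does not stop. Every trial has $\|g\|\ge\nu(x)>0$.

If $t$ is reduced infinitely often, then $d\to0$. At the reductions, (4.3) shows that the left side of (4.4) exceeds a fixed positive multiple of $\|d\|$. This is impossible, because at the fixed point $x$ each locally Lipschitz $f_i$ satisfies
$$f_i(R_x(d))\le f_i(x)+f_i^\circ(x;d)+o(\|d\|).$$

Otherwise, all late trials have $\langle g',P^{-1}g\rangle<c_2|g|_P^2$, and we use Wolfe's argument [22]. For $\tau\in(0,1)$,
$$|g+\tau(g'-g)|_P^2\le|g|_P^2-2\tau(1-c_2)|g|_P^2+\tau^2|g'-g|_P^2 .\tag{4.5}$$
Here $|g|_P$ is bounded away from zero and $|g'-g|_P$ is bounded. A fixed small $\tau$ shows that $|g|_P^2$ decreases by a fixed positive amount at every late trial. This is also impossible. $\square$

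> **Algorithm 2** (Subgradient-oriented descent for $m$ objectives)**.**
>
> Choose $x_1\in M$, $t_1^\sharp>0$ and $\bar t\in(0,\infty)$. For $j=1,2,\dots$:
>
> 1. Stop if $x_j$ is Pareto critical.
> 2. Choose a metric operator $P_j$. Run Algorithm 1 with input $(x_j,P_j,t_j^\sharp)$, and call its output $(x_{j+1},t_j)$.
> 3. Choose $t_{j+1}^\sharp\in[\min\{t_j,\bar t\},\bar t]$.

For $m=1$ this includes Algorithm 2 of [14] with a finite upper step bound, with or without its safeguard against small steps. The iterates are bounded whenever the level set $\{x:f_i(x)\le f_i(x_1)\text{ for all }i\}$ is bounded.

**Theorem 4.4.** *Let $F:M\to\mathbb R^m$ be locally Lipschitz, and let $x_j$ be an infinite bounded sequence generated by Algorithm 2.*

*(a) If the vector KL inequality holds at one accumulation point, the sequence has finite length and converges. The sequence also converges if the set of points where the inequality fails is totally disconnected.*

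*(b) Every accumulation point at which the standard models of $f_1,\dots,f_m$ are strict is Pareto critical.*

*(c) If $F$ is tame and the standard models are strict everywhere, the sequence has finite length and converges to a single Pareto critical point.*

*(d) Suppose that $x_j\to\bar x$, that the standard models are strong at $\bar x$, and that the vector KL inequality holds there with exponent $\beta$. If $\beta=\frac12$, then $\operatorname{dist}(x_j,\bar x)=O(q^j)$ for some $q\in(0,1)$. If $\beta>\frac12$, then*
$$\operatorname{dist}(x_j,\bar x)=O\big(j^{-(1-\beta)/(2\beta-1)}\big).$$

*Proof.* Let $g_j,d_j,\Delta_j$ belong to the accepted trial at $x_j$. The iterates lie in a compact set, so the sets $D(x_j)$ are bounded by a common constant $K$. The $t_j$ are bounded, hence so are the $d_j$, and $\operatorname{dist}(x_j,x_{j+1})\le C\|d_j\|$.

The acceptance test and (4.3) show that every $f_i$ strictly decreases. They also give (4.1) with
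$$\sigma_j=\|g_j\|\ge\nu(x_j),\qquad a=c_1\sqrt{\lambda/\Lambda}\,/C .$$
Since $f_1$ is bounded below along the sequence, $\sum_j\Delta_j<\infty$.

(a) The first assertion is Proposition 4.1. For the second, (4.3) gives $d_j\to0$. A relatively compact sequence whose steps tend to zero has a connected set of accumulation points. If the inequality holds at one of them, the first assertion applies. Otherwise they form a connected subset of a totally disconnected set, so there is only one.

(b) Suppose that such an accumulation point $\bar x$ is not Pareto critical. By Lemma 3.2 and part (a), the whole sequence converges to $\bar x$. By Lemma 2.2(b), $\nu(x_j)\ge b>0$ for large $j$. Since $\Delta_j\to0$, (4.3) gives $t_j\to0$.

By Step 3 of Algorithm 2, infinitely many calls of Algorithm 1 must then contain a reduction of $t$. In each such call, consider the trial that causes the last reduction. It has $t\le t_j/\theta$, so the corresponding nonzero vectors $d$ tend to $0$. For large $j$, (4.3) and (4.4) give an index $i$ with
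$$f_i(R_{x_j}(d))-f_i(x_j)-f_i^\circ(x_j;d)>(c_2-c_1)\sqrt{\lambda/\Lambda}\;b\,\|d\| .$$
This contradicts strictness at $\bar x$.

(c) This follows from Theorem 3.5 and parts (a) and (b).

(d) Let $B,\delta$ be as in Definition 4.2, common to all $f_i$. For large $j$, consider a trial that causes a reduction. If $\|d\|>\delta$, then $t\ge\lambda\delta/K$ by (4.3). If $\|d\|\le\delta$, then (4.3) and (4.4) give $t\ge(c_2-c_1)\lambda/B$. Thus there is $t_*>0$ with $t_j\ge\min\{t_{j-1},t_*\}$ for large $j$, and so $\inf_jt_j>0$.

By (4.2), (4.3) and the vector KL inequality, there is $b>0$ such that
$$\rho_j-\rho_{j+1}\ge b\rho_j^{2\beta}\qquad\text{for large }j.$$
For $\beta=\frac12$ this gives geometric decay. For $\beta>\frac12$, convexity of $r\mapsto r^{1-2\beta}$ gives
$$\rho_{j+1}^{1-2\beta}-\rho_j^{1-2\beta}\ge(2\beta-1)b,$$
so $\rho_j=O(j^{-1/(2\beta-1)})$. Finally, Proposition 4.1 gives $\operatorname{dist}(x_j,\bar x)=O(\rho_j^{1-\beta})$. $\square$

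The rates in (d) have the same form as the scalar rates of Attouch and Bolte [3]. By Corollary 3.6, an exponent always exists for subanalytic objectives.

The inequality also applies to the classical smooth method, with its own line search. In [9], one takes the shortest element $g_j$ of $\operatorname{conv}\{\nabla f_i(x_j)\}$ and sets $x_{j+1}=x_j-t_jg_j$. Here $t_j$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ such that
$$f_i(x_{j+1})\le f_i(x_j)-c_1t_j\langle\nabla f_i(x_j),g_j\rangle\qquad\text{for all }i.$$

**Corollary 4.5.** *Let $F:\mathbb R^n\to\mathbb R^m$ be $C^1$ and tame, for example real analytic. An infinite sequence generated by the method of Fliege and Svaiter either satisfies $\|x_j\|\to\infty$, or has finite length and converges to a Pareto critical point.*

*Proof.* Minimality of $g_j$ gives $\langle\nabla f_i(x_j),g_j\rangle\ge\|g_j\|^2$. So (4.1) holds with $\sigma_j=\nu(x_j)$ and $a=c_1$. If there is an accumulation point, Theorem 3.5 and Proposition 4.1 give finite length. For $C^1$ objectives, every accumulation point of this method is Pareto critical [9]. $\square$

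Strictness excludes convex kinks such as that of $|x|$. To allow them, we use subgradients from nearby points. This idea is due to Goldstein [11]; see [13] for manifolds, [10] for several objectives, and [16] for tying the radius to the size of the subgradient. We claim no novelty for the following scheme, and our interest is in its convergence for $m\ge2$.

> **Algorithm 3** (Descent with nearby subgradients)**.**
>
> Choose $x_1\in M$, $\alpha\in(0,1)$ and $\delta>0$. For $j=1,2,\dots$, stop if $x_j$ is Pareto critical. Otherwise choose a metric operator $P$ and proceed as follows.
>
> 1. Choose a nonempty finite set $\mathcal G\subset D(x_j)$.
> 2. Let $g$ minimize $|\cdot|_P$ on $\operatorname{conv}\mathcal G$. If $\|g\|\le\delta^\alpha$, halve $\delta$ and go to Step 1.
> 3. Put $d=-\delta P^{-1}g/\|P^{-1}g\|$ and $\Delta=-\langle g,d\rangle$. If $f_i(x_j)-f_i(R_{x_j}(d))\ge c_1\Delta$ for all $i$, set $x_{j+1}=R_{x_j}(d)$, $g_j=g$, $\delta_j=\delta$, and pass to the next $j$.
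> 4. Otherwise add to $\mathcal G$ an element $g'\in D_\delta(x_j)$ with $\langle g',d\rangle>-c_1\Delta$, and go to Step 2.

The element in Step 4 exists by Lebourg's mean value theorem [6], applied on $[0,d]$ to $f_i\circ R_{x_j}$ for an index $i$ that fails the test. As in Algorithm 1, we assume that the required subgradient is available.

**Theorem 4.6.** *Let $F:M\to\mathbb R^m$ be locally Lipschitz and tame. Each iteration of Algorithm 3 ends after finitely many trials. Every infinite bounded sequence that it generates has finite length and converges to a Pareto critical point.*

*Proof.* Fix a point $x_j$ that is not Pareto critical. Each halving certifies $\nu_\delta(x_j)\le\delta^\alpha$, so Lemma 2.2(b) allows only finitely many halvings at $x_j$. For fixed $\delta$, every visit to Step 4 has $\|g\|>\delta^\alpha$ and $\langle g',P^{-1}g\rangle<c_1|g|_P^2$. Estimate (4.5), with $c_1$ in place of $c_2$, bounds the number of these visits. So the iteration ends.

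Now let the sequence be infinite and bounded, with accumulation point $\bar x$. The estimates (4.3) hold with $t=\delta/\|P^{-1}g\|$. As in Theorem 4.4, all objectives strictly decrease and (4.1) holds with
$$\sigma_j=\|g_j\|\ge\max\{\nu_{\delta_j}(x_j),\ \delta_j^\alpha\}.$$
Take $U,c,\kappa,\eta$ from Theorem 3.5, and suppose that $x_j\in U$ and $\rho_j<\eta$. If $\delta_j\le c\rho_j$, then $\kappa'(\rho_j)\sigma_j\ge1$. Otherwise $\sigma_j\ge(c\rho_j)^\alpha$. Proposition 4.1 therefore applies with the desingularizing function
$$\kappa(r)+\frac{r^{1-\alpha}}{(1-\alpha)c^\alpha}.$$
Hence the sequence has finite length and converges to $\bar x$.

Iteration $j$ decreases $f_1$ by at least $c_1\sqrt{\lambda/\Lambda}\,\delta_j^{1+\alpha}$, so $\delta_j\to0$. Thus infinitely many iterations contain a halving. In each of them, the last halving gives $\nu_{2\delta_j}(x_j)\le(2\delta_j)^\alpha$. By Lemma 2.2(b), $\bar x$ is Pareto critical. $\square$

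Algorithms 1 and 2 also make sense for a compact family of smooth objectives, with $D(x)$ the convex hull of all their gradients. Theorem 4.4(c) does not extend to this setting, even for a semialgebraic family of polynomials of bounded degree.

**Example 4.7.** Let $M=S^1\times\mathbb R$ be the flat cylinder with coordinates $(\varphi,z)$, and let $R=\exp$. For $(\psi,a)\in S^1\times[0,1]$ define
$$f_{\psi,a}=(30+5C-5S)\,a^2z^2-28\,az^4+(10-3C+S)\,z^6,$$
where $C=\cos(\varphi-\psi)$ and $S=\sin(\varphi-\psi)$. These are polynomials on the cylinder embedded in $\mathbb R^3$. Direct calculation gives
$$\Big(\frac z2\partial_z-\partial_\varphi\Big)f_{\psi,a}=z^2\big[(30+10C)a^2-56az^2+(30-10C)z^4\big].$$
The bracket is a positive definite quadratic form in $(a,z^2)$, because $28^2<800\le900-100C^2$. So the continuous function $\nu$ is positive for $z\ne0$.

Let $0<z\le1$ and take $\psi=\varphi$. For $a=z^2$ and $a=\frac34z^2$, the gradients at $(\varphi,z)$ are respectively
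$$(-4z^6,\ 0)\qquad\text{and}\qquad-\frac{z^5}{16}\,(29z,\ 42).$$
Hence any direction $(u,v)$ along which all members have negative derivative satisfies
$$u>0,\qquad v>-zu.\tag{4.6}$$

Start at a point with $z_1=1$. Let $g_j$ be the shortest element of $D(x_j)$, and take the step $(u_j,v_j)=-tg_j$. Every member satisfies $\langle\nabla f_{\psi,a}(x_j),g_j\rangle\ge\|g_j\|^2$, and the gradients and Hessians are uniformly bounded on $|z|\le2$. So we can fix $t>0$ small enough that, whenever $0<z_j\le1$, the step has length at most $\frac12$ and every member decreases by at least $c_1t\|g_j\|^2$. These are steps of Algorithm 2 with $P_j=\mathrm{id}$ and $\mathcal G=\{g_j\}$.

By (4.6), we have $0<u_j\le\frac12$ and $z_{j+1}>(1-u_j)z_j>0$. Since $f_{0,0}+f_{\pi,0}=20z^6$, the common level set is bounded, $z_j$ decreases, and $\sum_j\|g_j\|^2<\infty$. Thus $\nu(x_j)\to0$, which forces $z_j\to0$. The inequality $z_{j+1}>(1-u_j)z_j$ then gives $\sum_ju_j=\infty$, while $u_j\to0$. Every point of the circle $z=0$ is therefore an accumulation point.
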